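# The integrality gap of higher-dimensional cutting and skiving stock instances

Claude

*Autonomous unpublished manuscript*

### Why the worst-case gap of the divisible case is $d^{(1+o(1))d}$ for boxes of fixed orientation

**Abstract** For the one-dimensional cutting stock problem (CSP) and skiving stock problem (SSP), the additive gap of the standard pattern-based LP relaxation is below $4/3$ whenever all item sizes divide the bin size. We determine how far this phenomenon extends to $d$ dimensions. The items are axis-parallel boxes of fixed orientation whose sides divide the corresponding sides of the bin, and skiving means covering bins. For both problems, we show that the gap is bounded in each dimension, and that its supremum lies between $(cd/\ln^2 d)^d$ and $26\cdot 4^d\,d!$ for $d\ge2$, where $c>0$ is an absolute constant. Thus, the best constant that can replace $4/3$ is $d^{(1+o(1))d}$. If the relative side lengths come from a fixed finite set of unit fractions with sum $H>1$, the supremum is $H^{d+o(d)}$. The lower bounds rest on a counting argument for nearly exact patterns and hold for arbitrary, not necessarily guillotine, placements.

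**Keywords** Cutting and packing · Cutting stock problem · Skiving stock problem · Additive integrality gap · Divisible case · Geometric bin packing

**Mathematics Subject Classification** 90C10 · 90C27 · 52C17

## 1 General introduction

Let a dimension $d\in\mathbb N$ and finitely many axis-parallel boxes, the *items*, be given. We assume that each side of an item divides the corresponding side of the bin, and we scale the bin to $[0,1)^d$. An item is then described by its *type* $q=(q_1,\dots,q_d)\in\mathbb N^d$. It is a translate of $\prod_j[0,1/q_j)$ and has volume $v(q):=\prod_j 1/q_j$. Items cannot be rotated. An *instance* $E$ is a finite multiset of types, and $V(E)$ denotes its total volume. Two problems are associated with $E$:

- *Cutting stock problem (CSP)*: Place all items, without overlap, in as few bins as possible.
- *Skiving stock problem (SSP)*: Completely cover as many bins as possible, using each item for at most one bin. Here, items may overlap or protrude.

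For $d=1$, this is the *divisible case* of the two classical problems. Martinovic (2020) proved that its LP relaxation always differs from the integer optimum by less than $4/3$. The special feature of this case is that copies of any single item tile the bin. Since this is true in every dimension, it is natural to ask whether the gap remains bounded for $d\ge2$, and which constant then replaces $4/3$.

We show that the gap does remain bounded, but that the best constant grows faster than any exponential function of $d$. Our upper and lower bounds agree in the leading term of the exponent. The one-dimensional constant itself is not improved here.

## 2 The gap of divisible instances: preliminaries and earlier work

We use the pattern-based models of Gilmore and Gomory (1961) and Zak (2003). Let $b_q$ be the multiplicity of the type $q$ in $E$.

**Definition 1** A vector $a=(a_q)$ of nonnegative integers, indexed by the types of $E$, is called

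- a *cutting pattern* if $a_q$ items of each type $q$ can be placed together in one bin without overlap,
- a *covering pattern* if these items can cover one bin.

No side of an item exceeds 1, so a protruding item can be shifted into the bin without uncovering any point of the bin. Hence, we may assume that all placed items lie inside their bins. The two models are

$$z^{CSP}(E)=\min\Big\{\sum_a x_a:\ \sum_a a_qx_a\ge b_q\text{ for all }q,\ x_a\in\mathbb Z_+\Big\},$$

$$z^{SSP}(E)=\max\Big\{\sum_a x_a:\ \sum_a a_qx_a\le b_q\text{ for all }q,\ x_a\in\mathbb Z_+\Big\},$$

where $a$ runs through the cutting and covering patterns, respectively. Allowing real $x_a\ge0$ gives the values $z_{LP}^{CSP}(E)$ and $z_{LP}^{SSP}(E)$. As usual in these models, patterns need not satisfy $a_q\le b_q$.

**Definition 2** The *gaps* of $E$ are

$$\Delta^{CSP}(E):=z^{CSP}(E)-z^{CSP}_{LP}(E),\qquad \Delta^{SSP}(E):=z^{SSP}_{LP}(E)-z^{SSP}(E).$$

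The gap of a class of instances is the supremum over its members. We write $\mathcal{DC}_d$ for the class of all $d$-dimensional instances. For a finite nonempty set $Q\subset\mathbb N$, the subclass $\mathcal{DC}_d(Q)$ consists of the instances with all types in $Q^d$, and we put $H(Q):=\sum_{p\in Q}1/p$.

A statement containing $\Delta$ without a superscript is asserted for each of the two problems.

**Lemma 1** *Every $E\in\mathcal{DC}_d$ satisfies $z_{LP}^{CSP}(E)=z_{LP}^{SSP}(E)=V(E)$.*

*Proof* The bin is tiled by $1/v(q)$ items of type $q$. Giving this pattern the weight $b_qv(q)$, for each $q$, yields a feasible solution of value $V(E)$ for both relaxations. It is optimal because cutting patterns have volume at most 1 and covering patterns have volume at least 1. □

The following results are closest to our subject:

- Every $E\in\mathcal{DC}_1$ satisfies
$$\Delta^{CSP}(E)<4/3\quad\text{and}\quad\Delta^{SSP}(E)<4/3,\tag{1}$$
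see (Martinovic 2020, Theorems 4 and 5). These inequalities also follow from slightly stronger results on a problem of Erdős, Graham, and Spencer. Unit fractions of total size at most $n-2/7$ fit into $n$ bins (Fang and Chen 2008), and those of total size at least $n+9/31$ can cover $n$ bins (Zhang and Yuan 2013).
- The largest gaps reported for $d=1$ are $137/132$ for the CSP and, as a limit, $22/21$ for the SSP, see (Martinovic 2020, Sect. 2).
- Without divisibility, recent preprints show that the gap is unbounded already for $d=1$, see OpenAI (2026) for the CSP and Ripatti (2026) for both problems.
- Packing arbitrary rectangles admits no asymptotic approximation scheme unless P = NP (Bansal et al. 2006). Higher-dimensional items with unit-fraction sides have been studied in dynamic bin packing (Burcea et al. 2013; Mini et al. 2026), where the quantity of interest is the competitive ratio. We are not aware of earlier bounds on the additive gap of $\mathcal{DC}_d$ for $d\ge2$.

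**Remark 1** A linear lower bound is easy to obtain. Take a one-dimensional instance with sizes below 1. For each direction $j$, form a copy whose items have these sizes in direction $j$ and size 1 in all other directions. Items of different copies cannot share a bin in the CSP. In the SSP, a bin is covered only if the items from a single copy cover it. Thus, the gaps add up, and

$$\Delta^{CSP}(\mathcal{DC}_d)\ge \frac{137}{132}\,d,\qquad \Delta^{SSP}(\mathcal{DC}_d)\ge\frac{22}{21}\,d.$$

In particular, both gaps exceed 2 already for rectangles.

The true growth is much faster. Our contributions, each valid for the CSP and the SSP, are as follows:

- We give two reductions (→ Sect. 3) and derive $\Delta(\mathcal{DC}_d)\le 26\cdot4^d\,d!$ from them (→ Sect. 4).
- As the main result, we prove $\Delta(\mathcal{DC}_d)\ge(cd/\ln^2d)^d$ for all $d\ge2$ and an absolute constant $c>0$ (→ Sect. 5).
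- For every fixed finite $Q$ with $H(Q)>1$, we obtain $\Delta(\mathcal{DC}_d(Q))=H(Q)^{d+o(d)}$. For $H(Q)<1$, the gap is bounded independently of $d$ (→ Sect. 5).

## 3 Reduction strategies

Two simple consequences of Lemma 1 will be used repeatedly:

- *Splitting*: If $E$ is split into several instances, its gap is at most the sum of their gaps.
- *Replacing*: Let $E'$ arise from $E$ by replacing a group of items with one new item. Suppose that the group fits into the new item (CSP) or covers it (SSP). Then every solution for $E'$ yields one for $E$, so that
$$\Delta(E)\le\Delta(E')+|V(E')-V(E)|.\tag{2}$$

Our first reduction is the classical idea of packing in stages, see Caprara (2008), combined with (1).

**Reduction 1** *Let $E\in\mathcal{DC}_d$ with $d\ge2$, and fix a direction $j$. For $p\in\mathbb N$, let $E_p\in\mathcal{DC}_{d-1}$ consist of the items with $q_j=p$, with their $j$th coordinate deleted. Then*

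$$\Delta(E)\le\frac43+\sum_p\frac{\Delta(E_p)}p .$$

*Proof* An optimal solution for $E_p$, of value $z_p$, provides $z_p$ slabs of thickness $1/p$ in direction $j$. All slabs together form an instance of $\mathcal{DC}_1$. Its total size $\sum_pz_p/p$ differs from $V(E)=\sum_pV(E_p)/p$ by $\sum_p\Delta(E_p)/p$. Assigning the slabs to bins according to (1) proves the claim. □

This alone gives no uniform bound, since $\sum_p1/p$ diverges. We will therefore round the thicknesses, and for this we must first limit the volume affected by the rounding.

The next lemma is a two-sided, explicit version of an estimate of Erdős and Graham (1980). For approximation from below, a much stronger asymptotic bound is due to Korsky (2026).

**Lemma 2** *A finite multiset of unit fractions with sum $\ell\ge16$ has a submultiset with sum in $[1-80/\ell^2,1]$, and one with sum in $[1,1+80/\ell^2]$.*

*Proof* We may assume that each fraction $1/p$ occurs fewer than $p$ times. The denominators $p\le\ell/2$ then contribute less than $\ell/2$. The other fractions are smaller than $2/\ell$ and sum to more than $\ell/2$.

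Sort them in nonincreasing order and cut the list into consecutive blocks with sums in $[4,5)$, leaving a remainder with sum below 4. There are more than $(\ell-8)/10\ge\ell/20$ blocks. Hence, in some block, the largest element $x$ and the smallest element $y$ satisfy $x-y\le40/\ell^2$.

It suffices to find a sequence of submultisets whose sums increase from at most 1 to at least 1 in steps of at most $80/\ell^2$.

- If $x\ge2y$, then $x\le2(x-y)\le80/\ell^2$. We add the elements of the block one at a time.
- If $x<2y$, let the block have $n$ elements, and let $1/h$ be the one in position $\lceil n/2\rceil$. From $4\le nx<2n/h$, we get $n>2h$. The last $h$ elements sum to at most 1, and the first $h$ elements sum to at least 1. We exchange the former for the latter one at a time, which gives steps of at most $x-y$. □

**Definition 3** Let $d\ge2$. For a type $q\ne(1,\dots,1)$, let $j$ be the first position of a largest entry, and let $r\in\mathbb N^{d-1}$ be obtained by deleting that entry. The items with the same pair $(j,r)$ form a *row*. Its *length* is the sum of their sizes in direction $j$. Writing $\|r\|$ for the largest entry of $r$, we call an instance *reduced* if every row $(j,r)$ has length below $16\|r\|^{1/4}$.

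The cost of reducing an instance will be expressed through

$$M_d:=d\sum_{r\in\mathbb N^{d-1}}v(r)\,\|r\|^{-1/4}.$$

**Reduction 2** *Let $d\ge2$. For each of the two problems and each $E\in\mathcal{DC}_d$, there is a reduced instance $E'\in\mathcal{DC}_d$ with $\Delta(E)\le\Delta(E')+11M_d$.*

*Proof* Process the rows $(j,r)$ in nonincreasing order of the number of entries of $r$ that exceed 1. Put $\tau:=16\|r\|^{1/4}$.

As long as the current row has length $\ell\ge\tau$, Lemma 2 provides a group of its items whose total length is within $80/\ell^2$ of 1. We take this length to be at most 1 for the CSP and at least 1 for the SSP. Replace the group by one item with the same cross-section and size 1 in direction $j$.

The new item either is the whole cube or belongs to a row $(j',r')$ in which $r'$ has fewer entries exceeding 1. Thus, no row receives an item after it has been processed.

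Each replacement shortens the current row by at least $1/2$. The total change of volume caused by this row is therefore at most

$$v(r)\sum_{i\ge0}\frac{80}{(\tau+i/2)^2}\le v(r)\Big(\frac{80}{\tau^2}+\frac{160}{\tau}\Big)\le11\,v(r)\,\|r\|^{-1/4}.$$

Summing over all rows and applying (2) completes the proof. □

## 4 An upper bound in every dimension

We begin with a prescribed set of side lengths.

**Theorem 1** *For every finite nonempty $Q\subset\mathbb N$ and every $d\ge1$,*

$$\Delta(\mathcal{DC}_d(Q))\le\frac43\sum_{i=0}^{d-1}H(Q)^i.$$

*Proof* For $d=1$, this follows from (1). For $d\ge2$, Reduction 1 gives $\Delta(\mathcal{DC}_d(Q))\le\frac43+H(Q)\,\Delta(\mathcal{DC}_{d-1}(Q))$. □

**Remark 2** Suppose that all types satisfy $P\ge q_1\ge\dots\ge q_d$. Then the gap is at most $4P/3$ in every dimension. Indeed, apply Reduction 1 with $j=1$. The instance $E_1$ consists of whole cubes and has gap 0, and induction gives $\Delta(E_p)\le4p/3$ for $2\le p\le P$.

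If rotations were permitted, every type could be sorted in this way. Hence, the fixed orientation is necessary for the exponential lower bound in Theorem 5 below.

We now allow all denominators.

**Theorem 2** *For every $d\ge1$, we have $\Delta(\mathcal{DC}_d)\le26\cdot4^d\,d!$.*

*Proof* By (1), we may assume $d\ge2$. For $\alpha>0$, $\beta\ge0$, and integers $i\ge0$, we will use

$$\int_0^\infty(\beta+u)^ie^{-\alpha u}\,du\le\frac{e^{\alpha\beta}\,i!}{\alpha^{i+1}}.\tag{3}$$

Since $\|r\|^{-1/4}=\frac14\int_{\ln\|r\|}^\infty e^{-u/4}du$ and $\sum_{p\le e^u}1/p\le1+u$, we obtain

$$M_d\le\frac d4\int_0^\infty(1+u)^{d-1}e^{-u/4}\,du\le\frac{e^{1/4}}4\,4^d\,d!\le\frac{4^d\,d!}{3}.\tag{4}$$

Apply Reduction 2 to a given instance $E$. Then, for every item in a row $(j,r)$, replace $q_j$ by $n^2$, where $n=\lfloor\sqrt{q_j}\rfloor$ for the CSP and $n=\lceil\sqrt{q_j}\rceil$ for the SSP. This enlarges the item in the first case and shrinks it in the second, so (2) applies.

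The relative change of volume is at most $2/n\le4q_j^{-1/2}\le4\|r\|^{-1/2}$. Since the row has volume at most $16\|r\|^{1/4}v(r)$, the total change is at most $64M_d$.

Split the rounded instance into the whole cubes that belonged to no row, which have gap 0, and $d$ further parts. Part $j$ contains the items whose row had direction $j$ before rounding. If such an item now has $j$th denominator $n^2$, all its other denominators are at most $(n+1)^2$. With $h_n:=1+2\ln(n+1)$, Reduction 1 and Theorem 1 bound the gap of this part by

$$\frac43+\frac43(d-1)\sum_{n\ge1}\frac{h_n^{d-2}}{n^2}.$$

We have $n^{-2}=2\int_{\ln n}^\infty e^{-2u}du$, and $h_n\le2(1.2+u)$ for $n\le e^u$. Thus, (3) gives

$$\sum_{n\ge1}\frac{h_n^{d-2}}{n^2}\le2^{d-1}\int_0^\infty(1.2+u)^{d-2}e^{-u}\,du\le7\cdot2^{d-2}(d-2)!.$$

The $d$ parts therefore contribute at most $\frac43d+\frac73\,2^d\,d!\le4^d\,d!$. Together with (4), this yields $\Delta(E)\le75M_d+4^d\,d!\le26\cdot4^d\,d!$. □

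## 5 The lower bound: large instances without nearly exact patterns

Taking one item of each type in $Q^d$ gives volume $H(Q)^d$. We will retain a large part of this volume while ensuring that no subset of the retained items nearly tiles a bin. Every bin then loses a small amount of volume, and these losses accumulate.

The construction has three steps. First, we select types that pairwise differ in many coordinates. Next, we show that the type set of a nearly exact pattern is almost determined by a small sample of its placed items. Finally, we destroy all these patterns by discarding types at random.

Fix $d\ge1$ and a finite set $Q\subset\mathbb N$ with $P:=\max Q\ge2$. Our parameters are

$$G:=2dP^2,\qquad\lambda:=2d\log_2G,\qquad s:=\lceil\log_2(48\lambda^2)\rceil,\qquad k:=5s^2,\tag{5}$$

$$m:=2^s,\qquad\delta:=(dG)^{-k},\qquad\varepsilon:=\frac{\delta}{64m}.$$

In particular, $\lambda\ge6$, $s\ge6$, and $m\ge48\lambda^2$.

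The first step uses the polynomial argument that also proves the neighborliness of cyclic polytopes (Gale 1963).

**Lemma 3** *There are a set $T\subseteq Q^d$ and an integer $N\ge1$ with the following properties:*

- (a) *Every $q\in T$ satisfies $1/(2N)<v(q)\le1/N$.*
- (b) *For distinct $q,q'\in T$, more than $k$ indices $j$ satisfy $q_j>q'_j$.*
- (c) *$V(T)\ge H(Q)^d\,P^{-(2k+2)}\,d^{-(2k^2+3k+2)}$.*

*Proof* Classify the types by the power of two $N$ for which (a) holds, and by the values of $\sum_jj^iq_j$ for $i=0,\dots,2k$. There are at most $d\log_2P+1\le dP$ choices for $N$, and at most $d^{i+1}P$ choices for the $i$th sum. Hence, a class $T$ of largest total volume satisfies (c).

Let $q,q'\in T$, and suppose that $J:=\{j:q_j>q_j'\}$ has at most $k$ elements. The polynomial $f(x):=\prod_{i\in J}(x-i)^2$ has degree at most $2k$, so

$$\sum_jf(j)(q_j-q'_j)=0.$$

The terms with $j\in J$ vanish. For $j\notin J$, we have $f(j)>0$ and $q_j\le q_j'$, which forces $q_j=q_j'$. Now $\sum_jq_j=\sum_jq_j'$ implies $J=\emptyset$, and so $q=q'$. □

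Fix $T$ and $N$ from now on. Property (b) will imply that a box of one type cannot be nearly tiled by pieces of a few boxes of other types.

For exact partitions into boxes that are proper in every coordinate, a statement of this kind was proved by Alon et al. (2002). We need a version that tolerates errors. Its proof uses a halving argument in the spirit of Yannakakis (1991).

**Lemma 4** *Let $D=D_1\times\dots\times D_d$ with $1\le|D_j|\le G$. Let $\mathcal C$ be a family of at most $m$ nonempty product sets $C=C_1\times\dots\times C_d\subseteq D$, possibly with repetitions. Suppose that each $C$ satisfies $C_j\ne D_j$ for more than $k$ indices $j$. Then at least $\delta|D|$ points of $D$ are not covered exactly once by $\mathcal C$.*

*Proof* A Hamming ball of radius $k$ in $D$ has at most $(dG)^k=1/\delta$ points. It therefore suffices to show that every such ball contains a point that is not covered exactly once. Suppose that this fails for the ball with center $x$.

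A *state* consists of a set $K\subseteq\{1,\dots,d\}$ and a point $y\in D$ that agrees with $x$ outside $K$. A member $C$ is *alive* if $y_j\in C_j$ for all $j\in K$. Define

$$A(C):=\{j\notin K:x_j\notin C_j\},\qquad w(C):=\begin{cases}2^{-|A(C)|}&\text{if $C$ is alive,}\\0&\text{otherwise,}\end{cases}$$

and let $\Phi:=\sum_Cw(C)$. The initial state $K=\emptyset$, $y=x$ has $\Phi\le2^s$. Whenever $|K|\le k$, some member contains $y$. This member has weight 1, so $\Phi\ge1$.

We claim that, if $|K|\le4s(s+1)$, we can pass to a state with at most $s+1$ additional indices and potential at most $5\Phi/6$. Applying this $4s$ times gives $|K|\le4s(s+1)\le k$ and $\Phi\le2^s(5/6)^{4s}<1$, a contradiction.

To prove the claim, call a member *near* if it is alive and $|A(C)|\le s$. Let $W$ be the total weight of the near members. Then $W\ge1$, while the other members have total weight at most $m2^{-s-1}=1/2$. Hence, $W\ge2\Phi/3$.

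Say that $C$ *beats* $C'$ if $C_j\cap C_j'=\emptyset$ for some $j\in A(C)$. Of any two near members, at least one beats the other. Otherwise, changing $y$ on $A(C)\cup A(C')$ would give a point of $C\cap C'$ at distance at most $|K|+2s\le4s^2+6s\le k$ from $x$.

For a near member $C$, let $W(C)$ be the total weight of $C$ and the near members beaten by it. Then $\sum_{C\text{ near}}w(C)W(C)\ge W^2/2$. We can therefore fix a near member $C$ with $W(C)\ge W/2$.

For each $j\in A(C)$, choose $t_j\in C_j$. Since $|K|+|A(C)|\le k$, there are also an index $j_0\notin K\cup A(C)$ and a value $t_{j_0}\in D_{j_0}\setminus C_{j_0}$. Add $J:=A(C)\cup\{j_0\}$ to $K$. Independently for each $j\in J$, set $y_j$ equal to $x_j$ or $t_j$, each with probability $1/2$.

The weight of a previously alive member $C'$ is multiplied by independent factors, one for each $j\in J$:

- If $x_j\in C_j'$, the factor is $\mathbf 1[y_j\in C_j']$.
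- If $x_j\notin C_j'$, the factor is $2\cdot\mathbf 1[y_j\in C_j']$.

In both cases, the expected factor is at most 1, and it is at most $1/2$ if $t_j\notin C_j'$. Such an index $j$ exists for $C$ itself and for every member beaten by $C$. Thus, the expected new potential is at most $\Phi-W/4\le5\Phi/6$, which proves the claim. □

To count patterns, we now pass to the grid $X:=\{0,\dots,G-1\}^d$ with its uniform probability measure $\mu$.

**Definition 4** A *grid box of type* $q\in T$ is a product $B=B_1\times\dots\times B_d\subseteq X$ of integer intervals with $\big||B_j|-G/q_j\big|<1$ for all $j$. For a set $\mathcal B$ of grid boxes, let $c_{\mathcal B}(x)$ count the members containing $x$. We call $\mathcal B$ *tight* if its members have pairwise distinct types and

$$\frac1{|X|}\sum_{x\in X}|c_{\mathcal B}(x)-1|\le\varepsilon.$$

Three facts follow from the choice of $G$:

- (A) Let $B,B'$ have types $q,q'$. If $q_j>q_j'$, then $G/q_j'-G/q_j\ge G/P^2\ge2$, and hence $|B_j|<|B_j'|$. Thus, a grid box determines its type. Moreover, if $q\ne q'$, then Lemma 3(b) shows that $B_j\cap B_j'\ne B_j'$ for more than $k$ indices $j$.
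- (B) The ratio $\mu(B)/v(q)$ lies between $(1-\frac1{4d})^d\ge\frac34$ and $(1+\frac1{4d})^d\le\frac43$. Hence, $\frac3{8N}\le\mu(B)\le\frac4{3N}$. The measures of the members of a tight set sum to a value in $[\frac78,\frac98]$, so such a set has between $N/2$ and $3N$ members.
- (C) There are fewer than $G^{2d}=2^\lambda$ grid boxes.

**Lemma 5** *Let $S\subseteq T$, with one item of each type, be a cutting pattern of volume at least $1-\varepsilon$ or a covering pattern of volume at most $1+\varepsilon$. Then $S$ is the type set of a tight set of grid boxes.*

*Proof* Fix a corresponding placement inside the bin, and let $c(\xi)$ count the items containing the point $\xi$. In both cases, the integral of $|c-1|$ over the bin equals $|V(S)-1|\le\varepsilon$.

For independent uniform $u\in[0,1)^d$ and $x\in X$, the point $(x+u)/G$ is uniform in the bin. Hence, for some fixed $u$, the average of $|c((x+u)/G)-1|$ over $X$ is at most $\varepsilon$.

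Replace each item by the set of those $x\in X$ for which it contains $(x+u)/G$. For an item of type $q$, this is a product of intervals with $\lfloor G/q_j\rfloor$ or $\lceil G/q_j\rceil$ elements, and thus a grid box of type $q$. □

The next lemma is the central step. The idea of describing a structure approximately by a small subset of it is familiar from the container method, which goes back to Kleitman and Winston (1982).

**Lemma 6** *Every tight set $\mathcal B$ has a subset $\mathcal R$ with $|\mathcal R|\le N/\lambda$ and the following property. Every tight set $\mathcal B'\supseteq\mathcal R$ has at most $N/8$ members whose types do not occur in $\mathcal B$.*

*Proof* Let $Z:=\{x\in X:c_{\mathcal B}(x)\ne1\}$, so that $\mu(Z)\le\varepsilon$. Call a grid box $D$ *foreign* if its type does not occur in $\mathcal B$, and *clean* if $\mu(D\cap Z)\le\delta\mu(D)/2$. Put $\theta:=\delta/(2m)$. We first find a subset $\mathcal R$ of the required size such that

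$$\mu\Big(D\cap\bigcup\mathcal R\Big)\ge\theta\,\mu(D)\quad\text{for every clean foreign grid box }D.\tag{6}$$

Fix such a box $D$. For $B\in\mathcal B$, define $\rho_B:=\mu((B\cap D)\setminus Z)/\mu(D)$. We claim that

$$\sum_{B\in\mathcal B}\min\{\rho_B/\theta,1\}\ge m.\tag{7}$$

This is clear if $\mathcal L:=\{B\in\mathcal B:\rho_B\ge\theta\}$ has at least $m$ members. Otherwise, by (A), Lemma 4 applies to the sets $B\cap D$ with $B\in\mathcal L$. Since $D$ is clean, at least a fraction $\delta/2$ of its points lie outside $Z$ and are not covered exactly once by $\mathcal L$. Each of these points is covered exactly once by $\mathcal B$, and hence by a member of $\mathcal B\setminus\mathcal L$. Thus, $\sum_{B\notin\mathcal L}\rho_B\ge\delta/2=m\theta$, which proves (7).

Include each member of $\mathcal B$ in $\mathcal R$ independently with probability $1/(6\lambda)$. Then

$$Y:=\sum_{B\in\mathcal R}\min\{\rho_B/\theta,1\}$$

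is a sum of independent random variables with values in $[0,1]$. By (7), its mean is at least $m/(6\lambda)\ge8\lambda$. The Chernoff bound

$$\Pr[Y\le\mathbb EY/2]\le e^{-\mathbb EY/8}\tag{8}$$

gives $Y\ge1$ with probability at least $1-e^{-\lambda}$. As the sets $(B\cap D)\setminus Z$ are pairwise disjoint, $Y\ge1$ implies the inequality in (6) for $D$.

By (C), the probability that (6) fails is at most $(2/e)^\lambda<1/2$. By (B), we have $\mathbb E|\mathcal R|\le N/(2\lambda)$, so $|\mathcal R|>N/\lambda$ has probability at most $1/2$. A suitable $\mathcal R$ therefore exists.

Now let $\mathcal B'\supseteq\mathcal R$ be tight. We bound the sum of the measures of its foreign members in two parts:

- No foreign box belongs to $\mathcal R$. Hence, a point $x\in\bigcup\mathcal R$ lies in at most $c_{\mathcal B'}(x)-1$ foreign members of $\mathcal B'$. By (6) and tightness, the clean foreign members contribute at most $\varepsilon/\theta=2m\varepsilon/\delta$.
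- Tightness also gives $\sum_{D\in\mathcal B'}\mu(D\cap Z)\le\mu(Z)+\varepsilon\le2\varepsilon$. Thus, the members that are not clean contribute at most $4\varepsilon/\delta$.

The total is at most $(2m+4)\varepsilon/\delta\le3/64$. Since every grid box has measure at least $3/(8N)$, there are at most $N/8$ foreign members. □

We can now construct the instances.

**Theorem 3** *Let $d\ge1$, let $Q\subset\mathbb N$ be finite with $P=\max Q\ge2$, and let $k$ be given by (5). Then*

$$\Delta(\mathcal{DC}_d(Q))\ge\frac{H(Q)^d}{P^{6k}\,d^{3k^2}}.\tag{9}$$

*If the right-hand side is at least $1/2$, there is a single instance without repeated types that has at least this gap for both problems.*

*Proof* By Lemma 3(c) and the definition of $\varepsilon$,

$$2^{-18}\varepsilon V(T)\ge\frac{H(Q)^d}{2^{k+s+24}\,P^{4k+2}\,d^{2k^2+5k+2}}\ge\frac{H(Q)^d}{P^{6k}\,d^{3k^2}},$$

where we used $P\ge2$, $k\ge s+26$, and $k^2\ge5k+2$. It therefore suffices to obtain a gap of at least $2^{-18}\varepsilon V(T)$.

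If $V(T)<2^{19}$, this value is below $1/2$. One item of type $(P,\dots,P)$ has CSP gap at least $1/2$, and $P^d-1$ such items have SSP gap at least $1/2$. Hence, we may assume $V(T)\ge2^{19}$.

By (C), there are at most $(2^\lambda)^{N/\lambda}=2^N$ sets of at most $N/\lambda$ grid boxes. For each set $\mathcal R$ that has the property of Lemma 6 for some tight set, fix one such tight set and denote its type set by $S_{\mathcal R}$. By (B), we have $|S_{\mathcal R}|\le3N$.

Every tight set $\mathcal B'$ contains one of these sets $\mathcal R$, by Lemma 6 applied to $\mathcal B'$. By the defining property of $S_{\mathcal R}$, at least $N/2-N/8=3N/8$ of the types of $\mathcal B'$ then lie in $S_{\mathcal R}$.

Form an instance $E\subseteq T$ by retaining each type independently with probability $2^{-16}$. The probability that $|E\cap S_{\mathcal R}|\ge3N/8$ for some $\mathcal R$ is at most

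$$2^N\cdot2^{3N}\cdot2^{-16\cdot3N/8}=2^{-2N}\le\frac14.$$

Moreover, $\mathbb EV(E)=2^{-16}V(T)\ge8$. Applying (8) to $V(E)$ shows that $V(E)\le2^{-17}V(T)$ has probability at most $1/e$. Since $1/4+1/e<1$, we can fix an instance $E$ with $V(E)\ge2^{-17}V(T)$ that does not contain the type set of any tight set.

By Lemma 5, every cutting pattern contained in $E$ has volume below $1-\varepsilon$, and every covering pattern contained in $E$ has volume above $1+\varepsilon$. After surplus items are removed in the CSP, integer solutions use only patterns contained in $E$. Consequently,

$$z^{CSP}(E)\ge\frac{V(E)}{1-\varepsilon},\qquad z^{SSP}(E)\le\frac{V(E)}{1+\varepsilon}.$$

By Lemma 1, both gaps are at least $\varepsilon V(E)/2\ge2^{-18}\varepsilon V(T)$. □

The exponent $k$ grows so slowly that $P$ can be chosen almost exponential in $d$. This gives our main result.

**Theorem 4** *There is an absolute constant $c>0$ such that, for the CSP and the SSP and all $d\ge2$,*

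$$\Big(\frac{c\,d}{\ln^2d}\Big)^d\le\Delta(\mathcal{DC}_d)\le26\cdot4^d\,d!.$$

*In particular, $\Delta(\mathcal{DC}_d)=d^{(1+o(1))d}$ as $d\to\infty$.*

*Proof* The upper bound is Theorem 2. For the lower bound, take $P:=\lceil\exp(d/\ln^2d)\rceil$ and $Q:=\{1,\dots,P\}$. Then $H(Q)\ge\ln P\ge d/\ln^2d$.

In (5), we have $\lambda=O(d^2)$, and hence $k=O(\ln^2d)$. The logarithm of the denominator in (9) is therefore

$$6k\ln P+3k^2\ln d=O(d)+O(\ln^5d)=O(d).$$

The claim follows from Theorem 3. □

For a fixed set of side lengths, we obtain the exact base of the exponential growth.

**Theorem 5** *Let $Q\subset\mathbb N$ be a fixed finite nonempty set, and put $H:=H(Q)$.*

- *If $H<1$, then $\Delta(\mathcal{DC}_d(Q))\le\frac{4}{3(1-H)}$ for all $d$.*
- *If $H>1$, there is a constant $C_Q$ such that, for all $d\ge2$,*
$$H^de^{-C_Q\ln^5d}\le\Delta(\mathcal{DC}_d(Q))\le\frac{4H^d}{3(H-1)}.$$

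*Proof* Both upper bounds follow from Theorem 1. If $H>1$, then $P\ge2$, so Theorem 3 applies. For fixed $P$, we have $k=O(\ln^2d)$, and the denominator in (9) is $e^{O(\ln^5d)}$. □

**Remark 3** Consider a cubic bin with fixed integer side length $L\ge2$, and items whose integer sides divide $L$. Then $Q$ is the set of divisors of $L$, and $H(Q)=\sigma(L)/L$, where $\sigma(L)$ is the sum of these divisors. The worst-case gap is thus $(\sigma(L)/L)^{d+o(d)}$. Already for $L=2$, it is $(3/2)^{d+o(d)}$, although for $d=1$ such instances are solved by simply rounding the LP value.

## 6 Conclusions

For boxes of fixed orientation, divisibility guarantees a bounded additive gap in each dimension, for the CSP as well as for the SSP. The best bound is $d^{(1+o(1))d}$, so no bound of the form $C^d$ can replace the one-dimensional constant $4/3$. For a fixed set of side lengths with sum $H>1$, applying the one-dimensional result stage by stage already achieves the optimal exponential rate $H$, even when arbitrary placements are allowed.

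Several questions remain open. The $d$th roots of the two bounds in Theorem 4 differ by a factor of order $\ln^2d$, and our constants are far apart in small dimensions. Our lower bounds concern the standard relaxation and do not apply when the LP is restricted to patterns with $a_q\le b_q$. Finally, we do not know whether rotations lead to a bound that is independent of both the dimension and the denominators.
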